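# Diversity-aware $k$-median in low dimension: the trade-off between cost and representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diversity-aware $k$-median problem asks for $k$ cluster centers of minimum cost, subject to bounds on the number of centers taken from each of $t$ facility groups. When the groups overlap, no approximation is possible unless the bounds may be missed. We determine by how much they must be missed to obtain a $(1+\varepsilon)$-approximation in fixed dimension, with both $k$ and $t$ unrestricted.

For doubling metrics we give a deterministic polynomial-time algorithm that opens exactly $k$ centers and misses each bound by at most $2^{O(1/\varepsilon)}\Delta$, where $\Delta$ is the largest number of groups containing one facility. Unless $\mathbf P=\mathbf{NP}$, the exponential is necessary in the Euclidean plane, both for upper bounds on disjoint groups and for lower bounds with $\Delta=2$. In contrast, for lower bounds on disjoint groups a violation of $\mathrm{poly}(1/\varepsilon)$ suffices. On the line the answer is $\Theta(1/\varepsilon)$ for fixed $\Delta$. All results also hold for $k$-means with a given set of candidate centers.

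## 1 Introduction

Cluster centers often act as representatives, and then it matters which groups they come from. Thejaswi, Ordozgoiti and Gionis [1] captured this concern in the *diversity-aware $k$-median problem*, in which every facility group must supply a minimum number of centers.

Their study draws two distinctions. The first is between disjoint groups, for which constant-factor approximations exist, and overlapping groups, for which even feasibility is NP-hard. The second is between preventing under-representation (lower bounds) and preventing over-representation (upper bounds). For overlapping groups they turn to a heuristic, which in their experiments reaches almost the unconstrained cost with very few violations. This suggests a question that their theory leaves open: *how much violation does a near-optimal clustering need?*

We answer it for low-dimensional data, as in the following two scenarios.

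**Councils.** Candidates and voters are points in a space of a few opinion axes, and there are quotas by district, gender and occupation. The groups are many, but each candidate belongs to only three.

**Service sites.** Clinics are to be placed on a map, with quotas by municipality and by operator. The numbers of clinics and of quotas both grow with the territory.

In both scenarios, running time exponential in $k$ or $t$ is too slow. Our algorithms are polynomial in both, and their violation does not depend on $k$, on $t$, on the size of the quotas, or on the number of points. Table 1 summarizes the results.

**Table 1.** The additive violation that is necessary (unless $\mathbf P=\mathbf{NP}$) and sufficient for a polynomial-time $(1+\varepsilon)$-approximation. The dimension and the overlap are fixed.

| Metric | Requirements | Violation | Theorems |
|---|---|---|---|
| Line | any | $\Theta(1/\varepsilon)$ | 2, 5 |
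| $\mathbb R^d$ with $d\ge2$, doubling | disjoint groups, lower bounds | $(1/\varepsilon)^{\Theta(1)}$ | 2, 6 |
| | disjoint groups, upper bounds | $2^{\Theta(1/\varepsilon)}$ | 1, 4 |
| | overlapping groups, lower or two-sided bounds | $2^{\Theta(1/\varepsilon)}$ | 1, 4 |
| Trees | as in the previous two rows | no constant suffices | 3 |

Thus the intractable case of [1] has an approximation scheme in fixed dimension, once a constant violation is allowed. From dimension two on, the best ratio for violation $v$ is $1+\Theta(1/\log v)$. Moreover, each of the two distinctions of [1] corresponds to an exponential gap. For disjoint groups, under-representation is the easier one to prevent.

Section 2 reviews related work. Section 3 defines the problem and gives the hardness results. Section 4 develops the structure of doubling instances, Section 5 presents the algorithms, and Section 6 concludes.

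## 2 Related work

With disjoint groups the problem is a case of matroid median [4], which has a $(7.081+\varepsilon)$-approximation [5]. Hotegni et al. [6] treat two-sided bounds. With overlapping groups, ratio $1+2/e+\varepsilon$ is attainable in time exponential in $k$ and $t$ [2,3]. Approximation schemes for constrained centers in structured metrics are also known, again in time exponential in $k$ [7,8]. We know of no earlier polynomial-time scheme with constant violation when both $k$ and $t$ are unrestricted.

A ratio close to one requires an assumption on the metric. In general metrics the threshold is $1+2/e$ even without groups [9]. In fixed dimension, unconstrained clustering has approximation schemes based on local search [10,11] and on hierarchical decompositions [12,13].

The closest technique is that of Friggstad, Rezapour and Salavatipour [10], who split two solutions in a doubling metric into bounded pieces that can be swapped at a small loss. We need an unbounded number of rounds of exchanges, over which such losses would accumulate. Our main tool is therefore a single surrogate cost under which bounded exchanges between *any* two solutions lose nothing.

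We borrow several other ideas.

- The hierarchy follows Talwar [14] and the random cubes of [15]. Giving special treatment to badly cut clients follows [12], although we need no reference solution.
- The rounding combines the Beck–Fiala theorem [16], the halving argument of [17], and the merging of solutions along short paths from [18].
- Paying for a separator by closing other centers comes from [11].
- Our planar lower bound uses the level-weighted binary tree with which Dvořák and Sereni [19] bound fractional fragility.

## 3 Problem statement and complexity

Clients $C$ with weights $w(c)\ge0$ and facilities $F$ sit at points of a finite metric space $(X,d)$. Several may share a point. For a fixed integer $p\ge1$ let
$$\mathrm{cost}(S)=\sum_{c\in C}w(c)\,d(c,S)^p .$$
The cases $p=1$ and $p=2$ are $k$-median and $k$-means. We take distances to be rational. For Euclidean inputs it suffices to evaluate costs to small relative error.

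We are given $k$, groups $F_1,\dots,F_t\subseteq F$, and thresholds $r_i\le u_i$. The problem of [1] has $u_i=k$ for all $i$. The *overlap* $\Delta\ge1$ bounds the number of groups containing any one facility, and $N$ is the input size.

A *$k$-set* is a set of exactly $k$ facilities. A $k$-set $S$ has *violation at most $v$* if
$$r_i-v\le|S\cap F_i|\le u_i+v\qquad\text{for all } i .$$
Let $O$ be a cheapest $k$-set of violation $0$. An *$(\alpha,v)$-approximation* returns, whenever $O$ exists, a $k$-set of violation at most $v$ and cost at most $\alpha\,\mathrm{cost}(O)$.

All our reductions start from the following problem.

**Gap vertex cover** [20]. For some constant $\gamma>0$ the following is NP-hard. Given $\kappa$ and an $n$-vertex graph of maximum degree $3$, decide whether its minimum vertex cover has size at most $\kappa$ or at least $\kappa+\gamma n$.

### 3.1 Hardness in the plane

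**Theorem 1.** *There is $c>0$, depending only on $p$, such that for every fixed integer $v\ge1$, computing a $(1+c/\log_2(2v),\,v)$-approximation in the Euclidean plane is NP-hard. This holds (U) for disjoint groups with upper bounds only, and (L) for overlap $2$ with lower bounds only.*

*Proof.* Let $M$ be the power of two in $[2v,4v)$, and let $2^H=4M$. For each vertex of the graph take a complete binary tree of depth $H$. Give each incident edge its own $M$ leaves of that tree, so that every edge owns $2M$ leaves in total. For a node $x$ of depth $\ell$, let $\omega_x=2^{-\ell}$ be the fraction of its tree's leaves that lie below it.

*Geometry.* Place the roots at abscissae $100,200,\dots$. Let $x$ have depth $\ell$ and abscissa $a$, and put $\sigma=4^{-\ell}$. Its children have abscissae $a\pm2\sigma$. The node $x$ has:

- two facilities, $x^-=(a,12\sigma)$ and $x^+=(a,4\sigma)$;
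- an *anchor* client at the midpoint of $x^-$ and $x^+$;
- if it has a parent $y$, a *link* client at the midpoint of $y^+$ and $x^-$.

Both clients have the integer weight $\omega_x\sigma^{-p}$. A client is *served* if one of the two facilities defining it is open. Let $k$ be the total number of nodes.

Distinct nodes of depth $\ell$ differ in abscissa by at least $16\sigma$. The heights of facilities, in units of $\sigma$, are among $\dots,48,16,12,4,3,1,\dots$. Hence the anchor is at distance $4\sigma$ from its two facilities and at least $5\sigma$ from all others. For the link these distances are $\sqrt{20}\,\sigma$ and at least $10\sigma$. It follows that:

(a) every solution that serves all clients has the same cost $\Phi\le2\cdot5^p(H+1)n$;

(b) every solution costs at least $\Phi$, plus $\omega_x$ for each unserved client of each node $x$.

*Groups.* In version (U) we allow:

- at most $\kappa$ of the roots' plus facilities;
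- at most $n-\kappa$ of the roots' minus facilities;
- at each depth $1,\dots,H-1$, at most as many facilities as there are nodes of that depth;
- for each edge, at most $M$ of the minus facilities of its leaves.

In version (L) we require:

- at least $n-\kappa$ of the roots' minus facilities;
- at each depth $0,\dots,H$, at least as many facilities as there are nodes of that depth;
- for each edge, at least $M$ of the plus facilities of its leaves.

*Completeness.* Given a vertex cover of size $\kappa$, open all plus facilities in its trees and all minus facilities in the other trees. All bounds hold and the cost is $\Phi$.

*Soundness.* Let $S$ be a $k$-set of violation at most $v$ and cost $\Phi+E$. Call a node $x$ *on*, *off*, *double* or *empty* if $S$ contains only $x^+$, only $x^-$, both, or neither. In both versions:

- at most $\kappa+v$ roots are on;
- each edge has at most $M+v$ leaves that are off;
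- at each depth below $H$, double nodes outnumber empty nodes by at most $(H+1)v$;
- double and empty nodes are equally many overall, because $|S|=k$.

Call a node *faulty* if it is empty, is double, or has an unserved link. By (b), the nodes that are empty or have an unserved link have total $\omega$-weight at most $E$. The double nodes of depth below $H$ therefore weigh at most $E+(H+1)^2v$. Those of depth $H$ weigh at most $E$, since leaves are the lightest nodes. So the faulty nodes weigh at most $3E+(H+1)^2v$.

A non-faulty child of an off node is off. Thus, in a tree whose root is not on, every leaf that is not off lies at or below a faulty node.

Each edge has at least $M-v\ge M/2$ leaves that are not off. So for one of its endpoints, at least $1/16$ of the tree's leaves are not off. That tree has an on root or has faulty weight at least $1/16$. These endpoints form a vertex cover of size at most
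$$\kappa+v+48E+16(H+1)^2v .$$
If the minimum cover has size at least $\kappa+\gamma n$, then $E\ge\gamma n/50$ for large $n$. By (a), $E/\Phi=\Omega(1/H)$, and $H\le\log_2v+4$. ∎

### 3.2 Lines and trees

The next two theorems are proved in Section 7. Again $c>0$ depends only on $p$, and $v\ge1$ is any fixed integer.

**Theorem 2.** *On the line, computing a $(1+c/v,\,v)$-approximation is NP-hard. This holds for disjoint groups with lower bounds only, and for disjoint groups with upper bounds only.*

**Theorem 3.** *In tree metrics, computing a $(1+c,\,v)$-approximation is NP-hard in both versions (U) and (L).*

## 4 Approximable instances

From now on $(X,d)$ has doubling dimension at most a fixed integer $\delta$. Hidden constants depend only on $\delta$ and $p$. Balls are closed, and $w(Y)$ is the weight of the clients located in $Y\subseteq X$. We use the standard *packing bound*: for $r\le R$, a ball of radius $R$ contains at most $(4R/r)^\delta$ points with pairwise distances greater than $r$.

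### 4.1 A hierarchy of cells

Let $K=500\cdot5^\delta$ and $\rho_\ell=K^\ell$. Scale the metric so that distinct points are more than $34\rho_1$ apart. Let $h\ge2$ be an integer, chosen in Lemma 2, and let $s=\lceil\log_2h\rceil$.

**Nets.** For each $\ell\ge1$, scan the points $z$ in non-increasing order of $w(\mathrm{ball}(z,\rho_\ell))$. Keep $z$ if it is more than $10\rho_\ell$ from every point kept so far. The kept points form the level-$\ell$ *net*. Every point $x$ then has a net point $z_\ell(x)$ with
$$d(x,z_\ell(x))\le10\rho_\ell,\qquad w(\mathrm{ball}(x,\rho_\ell))\le w(\mathrm{ball}(z_\ell(x),\rho_\ell)).\tag{1}$$

**Cells.** Choose $j_0,\dots,j_{s-1}$ independently and uniformly from $\{1,\dots,K\}$. The cells of level $0$ are the single points.

For $\ell\ge1$ put $\tau=3\rho_\ell+j_{\ell\bmod s}\,\rho_{\ell-1}$. List the balls of radius $\tau$ around the level-$\ell$ net points, followed by the balls of radius $\tau+7\rho_\ell$ around them. Each level-$(\ell-1)$ cell picks one of its points as a representative and chooses the first listed ball containing it. The cells that choose the same ball are united into one level-$\ell$ cell, and are its *children*.

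**Lemma 1.** *Let $\beta=2(10K)^\delta$.*

1. *A level-$\ell$ cell has diameter at most $24\rho_\ell$ and at most $\beta$ children.*
2. *For a level-$\ell$ net point $z$, the set $\mathrm{ball}(z,2\rho_\ell)$ lies in one level-$\ell$ cell.*
3. *For any point $x$, any $i\ge1$ and $1\le m\le s$, the probability that $\mathrm{ball}(x,34\rho_{i+1})$ meets two cells of level $i+m$ is at most $2^{1-m}$.*

*Proof.* Listed balls have radius at most $11\rho_\ell$. By induction the diameter is at most $22\rho_\ell+48\rho_{\ell-1}\le24\rho_\ell$. In particular, level-$1$ cells are single points. For $\ell\ge2$, the children of a cell come from balls centered within $25\rho_\ell$ of any one of its points. There are two balls per net point, so the packing bound gives at most $\beta$ children.

For the second claim, the representatives of the cells meeting $\mathrm{ball}(z,2\rho_\ell)$ are within $3\rho_\ell$ of $z$. The balls of radius $\tau\le4\rho_\ell$ are disjoint and are listed first. So all these cells choose the same ball.

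For the third claim, suppose the ball is split at level $i+m$. Since the cells are nested, it is split at every level $\ell\in\{i+2,\dots,i+m\}$. At such a level the relevant representatives lie within $58\rho_{\ell-1}$ of $x$. So some listed ball, with center $z$, has radius within $58\rho_{\ell-1}$ of $d(x,z)$. This forces $d(x,z)\le12\rho_\ell$, which holds for at most $5^\delta$ net points. Thus $j_{\ell\bmod s}$ lies in a fixed set of at most $2\cdot117\cdot5^\delta\le K/2$ values. These $m-1$ indices are independent. ∎

### 4.2 A surrogate cost

Choose an offset $o\in\{0,\dots,h-1\}$ uniformly and independently of the cells. The *barriers* are level $0$ and the levels congruent to $o$ modulo $h$. Let $\mathrm{up}(\ell)$ be the smaller of $\ell+2s$ and the first barrier above $\ell$.

A *simple set of level $\ell$* is a union of level-$\ell$ cells that lies inside one cell of level $\mathrm{up}(\ell)$. Every cell is simple.

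For each client $c$ and radius $R\ge0$ we define a simple set $W(c,R)\subseteq\mathrm{ball}(c,R)$. If $R<34\rho_1$, it is the location of $c$. Otherwise let $34\rho_i\le R<34\rho_{i+1}$, let $a\le i<b$ be consecutive barriers, and put
$$\mathrm{lo}=\max(a,i-s),\qquad\mathrm{hi}=\min(b,i+s).$$

- **Uncut case.** If $\mathrm{ball}(c,34\rho_{i+1})$ lies in one cell of level $\mathrm{hi}$, let $W(c,R)$ be the union of the level-$\mathrm{lo}$ cells contained in $\mathrm{ball}(c,R)$. It is simple because $\mathrm{hi}\le\mathrm{up}(\mathrm{lo})$.
- **Cut case.** Otherwise let $W(c,R)$ be the level-$i$ cell containing $z_i(c)$. It lies within $10\rho_i+24\rho_i\le R$ of $c$.

The *surrogate cost* of a nonempty $S\subseteq F$ is
$$g(S)=\sum_c w(c)\int_0^\infty\mathbf 1[\,W(c,R)\text{ contains no facility of }S\,]\;pR^{p-1}\,dR .$$
Once $3\rho_i$ exceeds the diameter of $X$, we have $W(c,R)=X$. So $g$ is a nonnegative combination of polynomially many indicators, each saying that a simple set misses $S$.

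**Lemma 2.** *For every $\varepsilon\in(0,1)$ there is $h=O(1/\varepsilon)$ such that every nonempty $S\subseteq F$ satisfies $\mathrm{cost}(S)\le g(S)$ always, and $\mathbb E\,g(S)\le(1+\varepsilon)\,\mathrm{cost}(S)$.*

*Proof.* Let $D_c=d(c,S)$. For $R<D_c$ the set $W(c,R)$ misses $S$, and these radii contribute exactly $\mathrm{cost}(S)$. We bound the contribution of the radii $R\ge D_c$.

*Uncut case.* Put $m=i-\mathrm{lo}$. A miss requires $\mathrm{lo}\ge1$ and $R-24\rho_{\mathrm{lo}}<D_c$. Since $24\rho_{\mathrm{lo}}\le\frac342^{-m}R$, it requires
$$D_c\le R<D_c\big/\big(1-\tfrac342^{-m}\big).$$
The integral of $pR^{p-1}$ over this range is $O(2^{-m})D_c^p$. For fixed $R$, a given value $m<s$ with $\mathrm{lo}\ge1$ occurs only if $i-m$ is a positive barrier, which has probability $1/h$. Summing over $0\le m\le s$, the expected contribution of client $c$ is $O(1/h+2^{-s})\,w(c)D_c^p=O(1/h)\,w(c)D_c^p$.

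*Cut case.* Each value $m<s$ of $\mathrm{hi}-i$ has probability at most $1/h$. By Lemma 1(3), the cut case occurs for given $c$ and $i$ with probability at most $\sum_{m\ge1}2^{1-m}/h+2^{1-s}\le4/h$.

Suppose that the cell of $z=z_i(c)$ misses $S$. By Lemma 1(2), $d(z,S)>2\rho_i$, and this condition is not random. It implies that every client $c'$ in $\mathrm{ball}(z,\rho_i)$ has $D_{c'}>\rho_i$.

The clients with $z_i(c)=z$ are covered by at most $40^\delta$ balls of radius $\rho_i$ centered at such clients. By (1), their total weight is at most $40^\delta w(\mathrm{ball}(z,\rho_i))$. The balls $\mathrm{ball}(z,\rho_i)$ of one level are disjoint. So the expected contribution is at most
$$\frac4h\sum_{i\ge1}(34\rho_{i+1})^p\,40^\delta\sum_{c':\,D_{c'}>\rho_i}w(c')\;\le\;\frac8h\,(34K)^p\,40^\delta\,\mathrm{cost}(S).$$
Both cases contribute $O(1/h)\,\mathrm{cost}(S)$, which proves the lemma. ∎

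The random choices have only $hK^s=\varepsilon^{-O(1)}$ outcomes, so an algorithm can try them all.

### 4.3 The exchange graph

Let $A$ and $B$ be $k$-sets, let $V=A\triangle B$, and fix an order on $V$. A set of points is *shared* if it contains facilities of both $A\setminus B$ and $B\setminus A$. The *leader* of a cell is the first element of $V$ in it, if there is one.

The *exchange graph* $\Gamma$ is bipartite, with sides $A\setminus B$ and $B\setminus A$. It has two kinds of edges.

- In each shared cell of level $0$, join the first elements of the two sides.
- For any two unshared level-$\ell$ cells that lie in one cell of level $\mathrm{up}(\ell)$ and have leaders on opposite sides, join their leaders.

**Lemma 3.**

1. *Every shared simple set contains both ends of an edge of $\Gamma$.*
2. *Every component of $\Gamma$ has at most $\beta^h$ vertices.*
3. *In every connected vertex set $Y$ one can find at most $\beta^{2s}$ vertices whose removal leaves components of size at most $|Y|/2$.*

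*Proof.* For the first claim use induction on the level $\ell$ of the simple set. If none of its level-$\ell$ cells is shared, two of them give an edge of the second kind. If one is shared, then either $\ell=0$ and it contains an edge of the first kind, or it is a shared simple set of level $\ell-1$.

For the second claim, an edge of the first kind is a whole component. Consider an edge of the second kind and of level $\ell$, and let $a\le\ell<b$ be consecutive barriers. Each end is the leader of its level-$a$ cell, and that cell is unshared. Both ends lie in one level-$b$ cell, which is shared. So for either end, $b$ is the lowest barrier at which its cell is shared, and this depends on the vertex alone. The whole component therefore consists of leaders of level-$a$ cells inside one level-$b$ cell. There are at most $\beta^{b-a}\le\beta^h$ of them.

For the third claim, remove all of $Y$ if $|Y|\le2$. Otherwise the vertices of $Y$ have distinct locations. Let $P$ be a cell of lowest level $m$ that contains more than half of $Y$; then $m\ge1$. Remove the leaders of the subcells of $P$ of level $\max(m-2s,0)$.

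An edge of level $\ell$ with exactly one end in a given child of $P$ has $\mathrm{up}(\ell)\ge m$, so $\ell\ge m-2s$. That end is therefore among the removed leaders. Every remaining component lies inside a child of $P$ or outside $P$, and so has at most $|Y|/2$ vertices. ∎

## 5 Proposed methods

Each algorithm first computes a list of solutions that meets the requirements on average. It then halves the list repeatedly until one solution remains.

### 5.1 Meeting the requirements on average

**Lemma 4.** *Let $\varphi$ be a surrogate cost, or the true cost if the metric is a line. One can compute a list of $k$-sets whose length is a polynomially bounded power of two, such that the average of $\varphi$ is at most $\varphi(O)$ and the average of $|S\cap F_i|$ lies in $[r_i-1,u_i+1]$ for all $i$. The time is $2^{\mathrm{poly}(1/\varepsilon)}N^{O(1)}$ for a surrogate and $N^{O(1)}$ on the line.*

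*Proof.* We first minimize $\varphi(S)+\sum_{f\in S}\pi_f$ over $k$-sets, for arbitrary prices $\pi$. On the line this is the usual dynamic program over consecutive centers.

For a surrogate, process the cells bottom-up. The state of a level-$m$ cell records how many centers it contains and which of its subcells of level $\max(m-2s,0)$ contain a center. At level $0$ we take the required number of cheapest facilities. The indicator of a simple set of level $\ell$ is determined by the state of the enclosing cell of level $\mathrm{up}(\ell)$, and is charged there. The children of a cell have at most $2^{\beta^{2s+1}}=2^{\mathrm{poly}(1/\varepsilon)}$ joint occupancy patterns. For each pattern, their numbers of centers are combined one child at a time.

Now consider the linear program that minimizes $\mathbb E_\mu\varphi(S)$ over distributions $\mu$ on $k$-sets with $r_i\le\mathbb E_\mu|S\cap F_i|\le u_i$. Its value is at most $\varphi(O)$. Its dual has $2t+1$ variables, and the problem just solved is the dual's separation problem. The ellipsoid method [21] therefore gives a basic optimal $\mu$, supported on $q\le2t+1$ sets.

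Take a power of two $M\ge qk$. List each $S$ exactly $\lfloor M\mu_S\rfloor$ times, and fill the remaining places with the cheapest set in the support. This does not increase the average of $\varphi$, and it shifts each average count by at most $qk/M\le1$. ∎

Given $k$-sets $A$ and $B$, a *block* is a subset of $A\triangle B$ with equally many elements from $A$ and from $B$. Partition $A\triangle B$ into blocks, and give each block $P$ a sign $\chi_P$. The *mix* $S^+$ consists of $A\cap B$, the $A$-elements of the positive blocks, and the $B$-elements of the negative blocks. Reversing all signs gives $S^-$. Both mixes are $k$-sets, and their union is $A\cup B$.

We use the Beck–Fiala theorem [16] in the following form. Given vectors of $\ell_1$-norm at most $D$, one can find in polynomial time signs for which their signed sum has $\ell_\infty$-norm at most $2D$.

**Lemma 5.** *Let a list of $M$ $k$-sets be split into pairs. Suppose each pair $(A,B)$ comes with a partition of $A\triangle B$ into blocks of size at most $L$, such that $\varphi(S^+)+\varphi(S^-)\le\alpha(\varphi(A)+\varphi(B))$ for all signs. Then one can compute a list of $M/2$ $k$-sets in which the average of $\varphi$ grows by a factor of at most $\alpha$ and each average count shifts by at most $2L\Delta/M$.*

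*Proof.* For a block $P$ put $e_P(i)=|P\cap A\cap F_i|-|P\cap B\cap F_i|$. Then $\|e_P\|_1\le L\Delta$ and
$$|S^\pm\cap F_i|=\tfrac12\big(|A\cap F_i|+|B\cap F_i|\big)\pm\tfrac12\sum_P\chi_Pe_P(i).$$
Apply the Beck–Fiala theorem to the blocks of all pairs at once. In the list of all plus mixes, and also in the list of all minus mixes, each total count is within $L\Delta$ of half the old total. Return the list with the smaller total of $\varphi$. ∎

### 5.2 Intersecting facility groups

**Theorem 4.** *In doubling metrics, for arbitrary groups and two-sided bounds, there is a deterministic $(1+\varepsilon,\,2^{O(1/\varepsilon)}\Delta)$-approximation with running time $2^{\mathrm{poly}(1/\varepsilon)}N^{O(1)}$.*

*Proof.* We run the following procedure for every surrogate and return the output of least true cost. By Lemma 2, some surrogate has $g(O)\le(1+\varepsilon)\,\mathrm{cost}(O)$. We show that Lemma 5 applies to $g$ with $\alpha=1$ and $L=2\beta^{2h}$.

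For a pair $(A,B)$, the *imbalance* of a component of $\Gamma$ is its number of $A$-elements minus its number of $B$-elements. The imbalances lie in $[-\beta^h,\beta^h]$ and sum to zero. Take components one at a time, choosing one of negative imbalance if the running sum is positive, and one of nonnegative imbalance otherwise. The running sum stays in $(-\beta^h,\beta^h]$, so a value repeats within $2\beta^h$ steps. The components taken between the two occurrences form a block of size at most $L$. Remove this block and start again.

Every edge of $\Gamma$ now lies inside a block, so each mix contains one of its ends. A simple set that meets both $A$ and $B$ either meets $A\cap B$ or, by Lemma 3(1), contains an edge. In both cases it meets both mixes. A simple set that meets only one of $A$ and $B$ meets at least one mix. Hence
$$g(S^+)+g(S^-)\le g(A)+g(B).$$

Start from the list of Lemma 4 and halve it until one set $S$ remains. Then $\mathrm{cost}(S)\le g(S)\le g(O)$. The violation is at most $1+\sum_{j\ge1}2L\Delta/2^j=1+4\beta^{2h}\Delta$. ∎

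The same proof allows $\mathrm{cost}(O)$ to be replaced by the expected cost of any distribution on $k$-sets that meets the bounds in expectation.

**Theorem 5.** *On the line, for arbitrary groups and two-sided bounds, there is a deterministic $(1+\varepsilon,\,O(\Delta/\varepsilon))$-approximation with running time polynomial in $N$ and $1/\varepsilon$.*

*Proof.* Fix a pair $(A,B)$ and an integer $q\ge1$. Sort $A\triangle B$ along the line, and join consecutive elements that are on opposite sides. Let $R_c=\max(d(c,A),d(c,B))$. The interval $\mathrm{ball}(c,R_c)$ either meets $A\cap B$ or contains an edge. In the second case assign $c$ to such an edge.

Choose a maximal matching greedily, shortest edges first. Number the other edges from left to right, and delete one residue class modulo $q$. Choose the class for which $\sum w(c)R_c^p$, taken over the clients of the deleted edges, is least. This sum is at most $(\mathrm{cost}(A)+\mathrm{cost}(B))/q$.

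The remaining components are paths with at most $2q$ vertices and imbalance $0$ or $\pm1$. Pairing opposite imbalances gives blocks of size at most $4q$.

For each client $c$, one mix contains its nearest element of $A\cup B$. The other mix has a center within $R_c$, unless the edge of $c$ was deleted. In that case an adjacent matching edge is no longer than the deleted edge, so there is a center within $3R_c$. Thus Lemma 5 applies to the true cost with $\alpha=1+3^p/q$ and $L=4q$.

Start from Lemma 4, and use $q=\lceil j^2/\varepsilon\rceil$ when the list has length $2^j$. The factors $\alpha$ multiply to $1+O(\varepsilon)$. The shifts sum to $O(\Delta/\varepsilon)\sum_jj^22^{-j}=O(\Delta/\varepsilon)$. Rescaling $\varepsilon$ completes the proof. ∎

### 5.3 Non-intersecting groups with lower bounds

With lower bounds only, we may break up a large component of $\Gamma$ by opening all facilities in a separator. We then have to close other centers to return to $k$. When the groups are disjoint, closing a center harms only one group, and this lets us spread the harm evenly.

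**Lemma 6.** *Let the groups be disjoint, and let $\eta\in(0,1)$. Given $k$-sets $A$ and $B$ in a doubling metric, one can compute in time polynomial in $N$ and $1/\eta$ a $k$-set $S$ with*
$$\mathrm{cost}(S)\le(1+O(\eta))\,\frac{\mathrm{cost}(A)+\mathrm{cost}(B)}2,\qquad|S\cap F_i|\ge\frac{|A\cap F_i|+|B\cap F_i|}2-\eta^{-O(1)}\quad\text{for all } i.$$

*Proof.* Add one group if necessary, so that the groups partition $F$. Let $\Phi=\mathrm{cost}(A)+\mathrm{cost}(B)$. Using Lemma 2 with accuracy $\eta$, choose a surrogate with $g(A)+g(B)\le(1+\eta)\Phi$. Let $h$, $s$ and $\Gamma$ refer to this surrogate, and put
$$D_0=(8/\eta^2)^\delta,\qquad D=\big\lceil\max\{3(D_0+1),\;\beta^{2s}(h\log_2\beta+1)\}\big\rceil,$$
$$\Lambda=2+8(2/\eta)^4,\qquad m=\lceil22D\Lambda^p/\eta\rceil .$$
All four numbers are $\eta^{-O(1)}$.

*Step 1: pruning the graph.* Let $R_c$ be the least $R$ for which $W(c,R)$ meets both $A$ and $B$. For $R<R_c$ this set misses one of them, and for $R<d(c,A\cup B)$ it misses both. Hence
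$$\sum_cw(c)\big(d(c,A\cup B)^p+R_c^p\big)\le(1+\eta)\Phi.\tag{2}$$

Set aside the clients that have a facility of $A\cap B$ within $R_c$. Process the others in non-decreasing order of $R_c$. If an edge kept earlier lies in $\mathrm{ball}(c,(1+\eta)R_c)$, assign $c$ to it. Otherwise keep an edge $e$ of $\Gamma$ inside $\mathrm{ball}(c,R_c)$, which exists by Lemma 3(1). Assign $c$ to $e$, call $c$ its *owner*, and set $R_e=R_c$. Let $\Gamma'$ be the graph of kept edges on $V=A\triangle B$.

Let $e$ and $e'$ be adjacent kept edges, with $e$ kept first. The owner of $e'$ was not assigned to $e$, and $e$ has length at most $2R_e$. So
$$R_e\le R_{e'}<2R_e/\eta,\tag{3}$$
and the two owners are more than $\eta R_{e'}$ apart. Applying the packing bound to the owners of the edges at one vertex shows that $\Gamma'$ has maximum degree at most $D_0$.

Call $(S^+,S^-)$ a *good pair* if both sets contain $A\cap B$ and an end of every edge of $\Gamma'$, and their union is $A\cup B$. By (2), a good pair has total cost at most $(1+\eta)^{p+1}\Phi$.

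Call a vertex $x$ *loose* if it is isolated in $\Gamma'$ or is the first vertex of a path $x,y,x'$ in $\Gamma'$. Let $U$ be the set of loose vertices. Every other vertex is the center of a star component.

Suppose that $|U|<m$. Then the components that are not single edges have fewer than $2m$ vertices in total, and together they form a block. Each single edge is also a block. The mixes form a good pair, so Lemma 5 with $M=2$ and $L=2m$ finishes the proof. From now on $|U|\ge m$.

*Step 2: balancing with extra centers.* Let $V_0$ be the vertices in star components, including isolated vertices, and let $V_1=V\setminus V_0$. Then $V_1\subseteq U$. A group is *active* if it has at least $m$ vertices in $V_1$. Let $t'$ be the number of active groups.

Stars have at most $D_0+1$ vertices. Sign them by the Beck–Fiala theorem, with one coordinate for each group, one for $U$ and one for $V$. Divide their vertices between $S^+$ and $S^-$ according to the signs, as for mixes. For each of these sets $T$, both $|S^\pm\cap T\cap V_0|$ are within $D$ of $|T\cap V_0|/2$.

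On $V_1$, put $\mathrm{sgn}(x)=1$ for $x\in A$ and $\mathrm{sgn}(x)=-1$ for $x\in B$. We maintain values $y_x\in[-1,1]$, initially $0$, and a set $Z$, initially empty, whose values are frozen. The values are constant on each *piece*, meaning a component of $\Gamma'[V_1\setminus Z]$. They satisfy the $t'+2$ equations
$$\sum_{x\in T\cap V_1}\mathrm{sgn}(x)\,y_x=0\qquad(T\text{ an active group, }U,\text{ or }V).\tag{4}$$

In each phase, treat the values of the pieces with $|y|<1$ as variables, and move to a vertex of the resulting polytope. At most $t'+2$ pieces remain fractional. Move a separator of each of them, given by Lemma 3(3), into $Z$. The largest fractional piece at least halves in every phase. By Lemma 3(2), none is left after $h\log_2\beta+1$ phases, and then $|Z|\le(t'+2)D$.

Put $x\in V_1\setminus Z$ into $S^+$ if $\mathrm{sgn}(x)y_x=1$, and into $S^-$ otherwise. Add $Z$ and $A\cap B$ to both sets. This is a good pair. By (4), each $T$ listed there satisfies
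$$|T\cap V_1|/2\;\le\;|S^\pm\cap T\cap V_1|\;\le\;|T\cap V_1|/2+|Z| .$$

Let $S$ be the cheaper of $S^+$ and $S^-$. Then:

- $\mathrm{cost}(S)\le(1+\eta)^{p+1}\Phi/2$ and $|S|\le k+(t'+3)D$;
- every group count is at least its average over $A$ and $B$, minus $m+D$;
- $S$ has at least $m/2$ loose vertices in each active group;
- $S$ has at least $m/2-D\ge m/3$ loose vertices overall.

If $|S|\le k$, add arbitrary facilities to reach $k$ and stop.

*Step 3: closing centers.* Call two vertices of $S\cap V$ *close* if they are at most two hops apart in $\Gamma'$. Every non-isolated loose vertex $x\in S$ is close to another vertex, because $S$ contains $y$ or $x'$ from the path $x,y,x'$.

A minimal edge cover of the non-isolated vertices of the closeness graph consists of disjoint stars. Call their vertex sets *teams*. Each team has at least two members, any two of which are at most four hops apart in $\Gamma'$.

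Suppose we close a set $Y\subseteq S\cap U$ that contains no whole team. A client $c$ assigned to an edge $e$ has an end of $e$ in $S$ within distance $2R_c$. If that end is closed, a member of its team stays open. By (3) and $R_e\le R_c$, each of the at most four edges leading to that member has length at most $2(2/\eta)^4R_c$. So every client keeps a center within $\Lambda R_c$.

Let $\pi_x$ be the sum of $w(c)(\Lambda R_c)^p$ over the clients whose nearest center in $S$ is $x$, with ties broken arbitrarily. Then, using (2),
$$\mathrm{cost}(S\setminus Y)\le\mathrm{cost}(S)+\sum_{x\in Y}\pi_x,\qquad\sum_{x\in S}\pi_x\le2\Lambda^p\Phi .$$

Consider the vectors $z\in[0,1]^{S\cap U}$ that have total $|S|-k$, total at most $4D$ on each group, and total at most $|T|-1$ on each team $T$. The groups are disjoint and so are the teams. These vectors therefore form a network-flow polytope, which is integral.

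To find a point in it, spread $D$ units uniformly over the loose vertices of $S$ in each active group. Spread $3D$ more units uniformly over $S\cap U$, and scale everything down to total $|S|-k$. Each coordinate is at most $2D/m+9D/m=11D/m\le1/2$, so all constraints hold.

A minimum-cost flow now gives an integral solution $Y$ with
$$\sum_{x\in Y}\pi_x\le(11D/m)\cdot2\Lambda^p\Phi\le\eta\Phi .$$
The $k$-set $S\setminus Y$ has the required cost, and each group count falls short of its average by at most $m+5D$. ∎

**Theorem 6.** *In doubling metrics, for disjoint groups with lower bounds only, there is a deterministic $(1+\varepsilon,\,\varepsilon^{-O(1)})$-approximation with running time $2^{\mathrm{poly}(1/\varepsilon)}N^{O(1)}$.*

*Proof.* Let $L=2\beta^{2h}$ as in Theorem 4, and let $M_0$ be the least power of two with $M_0\ge2L$. Run the algorithm of Theorem 4, but stop when the list has length $M_0$. If the initial list is shorter, repeat it to reach that length. The halvings shift each average count by at most $2L/M_0\le1$. For the right surrogate, the average true cost is at most $(1+\varepsilon)\,\mathrm{cost}(O)$.

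In each of the remaining $\log_2M_0=O(1/\varepsilon)$ rounds, replace every pair by the set from Lemma 6 with $\eta=\varepsilon^2$. In total, the average cost grows by a factor $(1+O(\varepsilon^2))^{O(1/\varepsilon)}=1+O(\varepsilon)$, and each average count drops by $\varepsilon^{-O(1)}$. Rescaling $\varepsilon$ completes the proof. ∎

## 6 Conclusion

In fixed dimension, diversity-aware clustering can be solved almost optimally for any number of overlapping groups, if each requirement may be missed by an amount that depends only on the accuracy and the overlap. From dimension two on, this amount is exponential in $1/\varepsilon$ in general, and polynomial for lower bounds on disjoint groups.

The results are theoretical. The constants grow quickly with the dimension, and we make no claim of practical efficiency. The main open problems are the exact exponent in Theorem 6 and the optimal dependence on the dimension and on $\Delta$.

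## 7 Proofs

### 7.1 Proof of Theorem 2

Let $M=v+1$. For each vertex of the graph take a path of nodes $x_0,\dots,x_{3M}$, rooted at $x_0$. Give each incident edge its own $M$ non-root nodes of the path.

Place $x_j^-$ at position $4j$ and $x_j^+$ at position $4j+2$, with different paths shifted far apart. Put a unit-weight client midway between every two consecutive facilities of a path. These are the anchors and links. Each is at distance $1$ from its two facilities and at least $3$ from all others. Let $k$ be the number of nodes.

In the lower-bound version, require at least $n-\kappa$ of the roots' minus facilities, and at least $M$ plus facilities among the $2M$ nodes of each edge. In the upper-bound version, allow at most $\kappa$ of the roots' plus facilities, and at most $M$ minus facilities among the nodes of each edge. In both versions the groups are disjoint. As in Theorem 1, a vertex cover of size $\kappa$ gives a feasible solution of cost $\Phi=(6M+1)n$.

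Let $S$ be a $k$-set of violation at most $v$ and cost $\Phi+E$, and use the terms from the proof of Theorem 1. Each unserved client adds at least $2$ to the cost, and double and empty nodes are equally many. So at most $E$ nodes are faulty.

At most $\kappa+v$ roots are on. Each edge has at most $M+v<2M$ nodes that are off, so one of its two paths has an on root or a faulty node. This gives a vertex cover of size at most $\kappa+v+E$. If the minimum cover has size at least $\kappa+\gamma n$, then $E\ge\gamma n-v$, and $E/\Phi=\Omega(1/v)$ for large $n$. ∎

### 7.2 Proof of Theorem 3

Repeat the construction of Theorem 1 with trees of depth $H=1$, in which the root has $4M$ children. Thus $\omega_x=1$ for a root and $\omega_x=1/(4M)$ for a leaf. The clients of a node $x$ have weight $\omega_x$.

Join every client to its two facilities by edges of length $1$. Join the roots' minus facilities in a path with edges of length $10$. The result is a tree metric in which each client is at distance $1$ from its two facilities and at least $3$ from all others.

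Properties (a) and (b) hold. The rest of the proof of Theorem 1 uses only these properties, the meaning of $\omega_x$ as a fraction of the $4M$ leaves, and the fact that nodes of equal depth have equal weight. It gives $E/\Phi=\Omega(1/H)=\Omega(1)$, independently of $v$. ∎
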